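# On the Fourth-Power Summability of Gradients in Smooth Stochastic Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods, with or without extrapolation, find an $\epsilon$-stationary point of a smooth non-convex function from $O(\epsilon^{-4})$ samples of bounded variance. The standard matching lower bound changes the function with $\epsilon$. We determine how far the rate can be improved when the problem is held fixed and the dimension is unrestricted.

A method that knows the smoothness and variance bounds makes the fourth powers of its gradient norms summable. It therefore needs only $o(\epsilon^{-4})$ samples, almost surely, on each problem that is bounded below. Conversely, let $(\epsilon_t)$ be non-increasing with $\sum_t\epsilon_t^4<\infty$. Every randomized algorithm has a bounded problem on $\ell^2$ on which, with probability as close to one as desired, its gradient norm is at least $\epsilon_t$ at every large time $t$. A finite-horizon version holds in finite dimension.

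Extrapolation with prescribed coefficients cannot produce this gain. No such method has mean squared gradient $o(T^{-1/2})$, averaged over its query points, on every problem on $\ell^2$ or $\mathbb R^d$ with finite initial gap.

## 1 Introduction

Consider the **stochastic non-convex** problem
$$\min_{x\in\mathcal H} f(x):=\mathbb E[f(x;\xi)],\tag{1}$$
where $\mathcal H$ is $\mathbb R^d$ or $\ell^2$, the function $f$ is $L$-smooth, and the stochastic gradients have variance at most $G^2$. Xu, Yuan, Yang, Jin and Yang (2019) studied gradient descent with extrapolation (GDE) and two stochastic versions, mini-batch SGDE and stagewise SGDE. Both stochastic versions reach $\mathbb E\|\nabla f\|^2=O(T^{-1/2})$ with $T$ samples. Their bounds contain an extra negative term that depends on the trajectory, which the authors offer as evidence of acceleration.

The order $T^{-1/2}$ cannot be improved uniformly over problems (Arjevani et al., 2023). A trajectory-dependent term raises a different possibility: a method might beat this order on *each fixed problem* as $T$ grows. The question is natural for stagewise SGDE, which runs without a preset horizon. A lower bound that uses a new function for each $T$ does not answer it.

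Let $\Delta$ bound the initial gap, let $x_t$ be the point of the $t$-th oracle call, and put
$$\psi(r)=\min\{r^2,\ r^4/G^2\}.$$
We prove three results.

- **An improvement on every problem.** A mini-batch method that uses $L$, $G$ and $\Delta$ satisfies $\mathbb E\sum_{t=1}^\infty\psi(\|\nabla f(x_t)\|)=O(L\Delta)$. Without knowledge of $\Delta$, the bound is $O(L\Delta+G^2)$. Its reported points have gradient norm $o(t^{-1/4})$ almost surely.
- **A matching lower bound at all times.** Let $(\epsilon_t)$ be non-increasing, with $\epsilon_1^2+\sum_t\psi(\epsilon_t)$ at most a small multiple of $L\Delta$. One random problem forces every algorithm to have $\|\nabla f(x_t)\|\ge\epsilon_t$ for all $t$ simultaneously, with probability at least $3/4$. It has bounded range and differentiable sample functions, as Xu et al. assume. It lives in $\mathbb R^d$ for a finite horizon and in $\ell^2$ for an infinite one.
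- **A limit for extrapolation.** Any method with prescribed coefficients faces a trade-off between its noise on one scalar quadratic and its speed on noiseless non-convex functions. As a consequence, its mean squared gradient, averaged over query points, is not $o(T^{-1/2})$ on every problem with finite initial gap.

For example, $t^{-1/4}(\log t)^{-\beta}$ is an eventual lower bound for all algorithms on $\ell^2$, in the sense of Corollary 1, exactly when $\beta>1/4$.

## 2 Related Work

Ghadimi and Lan (2013) proved the $O(\epsilon^{-4})$ bound for SGD, and Drori and Shamir (2020) showed that it is tight for SGD. Carmon et al. (2020) proved lower bounds for all algorithms with exact gradients. Arjevani et al. (2023) did so for stochastic gradients. Zhou, Liu and Suzuki (2026) and Ou, Paudice and Wang (2026) brought the exact-gradient bound to fixed dimension. These lower bounds all fix the accuracy before choosing the function.

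Our hard functions use the chain structure and sign argument of Carmon et al. Revealing the next link with small probability, behind a smooth gate, is the idea of Arjevani et al. We build a chain through infinitely many scales that share one variance budget. Its coordinates are hidden by random phases rather than a random rotation. Periodic hard instances also appear, in the plane, in Hollender and Zampetakis (2023).

For a fixed function, Gratton, Sim and Toint (2024) showed that steepest descent has complexity $o(\epsilon^{-2})$, and gave nearly matching examples for that method. They noted that the situation is less clear for methods that use no function values, including many stochastic ones. Sebbouh, Gower and Defazio (2021) and Liu and Yuan (2022) obtained almost sure rates $o(t^{-1/2+a})$, for any $a>0$, for the smallest squared gradient of suitably tuned SGD. Hinder and Jiang (2026) also study asymptotic lower bounds in continuous optimization. We claim no priority for the fixed-instance viewpoint. To our knowledge, the summability bound and its converse at all times are new.

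Choosing batch sizes from observed gradient norms is an established idea (Byrd et al., 2012). Our rule is closest to that of Ji et al. (2020), which uses past gradients. The contribution here is the fourth-power estimate.

Trade-offs between speed and noise amplification are known for time-invariant methods on strongly convex functions (Mohammadi et al., 2019; Van Scoy and Lessard, 2021). Ours allows arbitrary memory and time dependence and concerns non-convex functions. Its proof uses the closed-loop parametrization familiar from control theory.

## 3 Preliminaries

Let $L,\Delta,G>0$. The following conditions are those of Xu et al., with unbiasedness made explicit.

**Assumption 1.**

- (i) $\nabla f$ is $L$-Lipschitz.
- (ii) $f(x)-\inf f\le\Delta$ for all $x\in\mathcal H$.
- (iii) Each $f(\cdot;\xi)$ is differentiable, and $\mathbb E\nabla f(x;\xi)=\nabla f(x)$.
- (iv) $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le G^2$ for all $x$.

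**Remark.** We write (ii′) for the weaker condition $f(x_1)-\inf f\le\Delta$ at the starting point alone. Theorem 1 needs only (ii′), while Theorem 2 holds even under (ii). Section 4.3 works under (ii′).

**Definition 1 (Algorithm).** At call $t$, an algorithm chooses $x_t$ measurably from its random seed and the earlier answers. It receives $f(x_t;\xi_t)$ and $g_t=\nabla f(x_t;\xi_t)$ for a fresh independent $\xi_t$. After $t$ calls it may also report a point $\hat x_t$. A batch of size $m$ counts as $m$ calls.

**Definition 2 (Fixed-coefficient method).** Such a method has $x_1=0$ and
$$x_t=-\sum_{s<t}c_{ts}g_s,$$
where the real numbers $c_{ts}$ are chosen before the run. They may depend on $L,\Delta,G$ and the horizon.

The queries of GDE, mini-batch SGDE and stagewise SGDE, started at the origin, have this form. So do those of momentum methods with prescribed parameters and restarts.

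The function $\psi$ is continuous and increasing, and it satisfies
$$\psi(r/2)\le\psi(r)/4,\qquad \psi(2r)\le16\psi(r),\qquad r^2\le\psi(r)+G\sqrt{\psi(r)}.\tag{2}$$
The next lemma supplies the hidden coordinates for the lower bound.

**Lemma 1.** *Let $R\ge4$ and $\theta\in[0,2\pi)^n$. For $u\in\mathbb R^n$, put $\phi_j=\theta_j+\sqrt n\,u_j/R$ and*
$$Y(u)=\frac Rn\sum_{j=1}^n\sin\phi_j,\qquad Z(u)=\frac4n\sum_{j=1}^n\cos2\phi_j .$$

- *(a) $\|\nabla Y\|\le1$, $\|\nabla Z\|\le8/R$, and both Hessians have norm at most $1$.*
- *(b) $\|\nabla Y\|^2=\frac12+\frac Z8$.*
- *(c) If $\theta$ is uniform, $u$ is fixed and $\beta>0$, then $\Pr(\max\{|Y|,|Z|\}\ge\beta)\le R^2/(n\beta^2)$.*

**Proof.** We have $\partial_jY=\cos\phi_j/\sqrt n$ and $\partial_jZ=-8\sin(2\phi_j)/(R\sqrt n)$. The Hessians are diagonal, with entries bounded by $1/R$ and $16/R^2$. This gives (a) and (b). For uniform $\theta$, both $Y$ and $Z$ have mean zero and variance at most $R^2/(2n)$. Chebyshev's inequality gives (c). ∎

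## 4 Main Results

We first give the upper bound and then its converse. The last subsection treats fixed-coefficient methods.

### 4.1 SGD with a Self-Tuned Batch Size

Algorithm 1 keeps the variance of each batch below a moving average of past squared batch gradients.

> **Algorithm 1.** Input: a starting point $w_1=x_1$ and $\nu_1>0$. For $k=1,2,\dots$:
>
> 1. Make $m_k=\lceil G^2/\nu_k\rceil$ calls at $w_k$, and let $\bar g_k$ be the mean of the gradients.
> 2. Set $w_{k+1}=w_k-\bar g_k/L$.
> 3. Set $\nu_{k+1}=\nu_k/2+\|\bar g_k\|^2/8$.
>
> Reporting: for each $j\ge0$, draw $\tau_j$ uniformly from $\{2^j,\dots,2^{j+1}-1\}$, independently of the run. Report $\hat x_1=x_1$, and $\hat x_t=x_{\tau_j}$ for $2^{j+1}\le t<2^{j+2}$.

Here $t$ counts oracle calls, so $w_k$ occurs $m_k$ times in the sequence $(x_t)$.

**Theorem 1.** *Under Assumption 1 (i), (ii′), (iii) and (iv), Algorithm 1 satisfies*
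$$\mathbb E\sum_{t=1}^\infty\psi(\|\nabla f(x_t)\|)\le M,\qquad M=\begin{cases}802\,L\Delta,&\nu_1=L\Delta,\\ 342\,L\Delta+456\,G^2,&\nu_1=G^2.\end{cases}\tag{3}$$
*The envelope $\omega_t=\sup_{s\ge t}\|\nabla f(\hat x_s)\|$ satisfies $\mathbb E\sum_{t\ge2}\psi(\omega_t)\le4M$. Consequently, on each fixed problem, $\sum_t\omega_t^4<\infty$ and $\omega_t=o(t^{-1/4})$ almost surely, and*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=o(T^{-1/2}).\tag{4}$$

**Remark.** By (2), (3) and Cauchy–Schwarz, every deterministic probability vector $\pi$ satisfies
$$\sum_t\pi_t\,\mathbb E\|\nabla f(x_t)\|^2\le M\|\pi\|_\infty+G\sqrt M\,\|\pi\|_2 .$$
With $\nu_1=L\Delta$, uniform weights give the minimax rate for all horizons at once. Polynomially increasing weights give the same order, without the bounded range used in the analysis of stagewise SGDE.

**Proof.** Write $r_k=\|\nabla f(w_k)\|$ and $e_k=\bar g_k-\nabla f(w_k)$. Let $\mathbb E_k$ denote expectation given the rounds before $k$. Then
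$$\mathbb E_ke_k=0,\qquad \mathbb E_k\|e_k\|^2\le\nu_k,\qquad \mathbb E_k\nu_{k+1}\le\tfrac58\nu_k+\tfrac18r_k^2 .$$
Smoothness gives
$$r_{k+1}\le r_k+\|\bar g_k\|,\qquad f(w_{k+1})\le f(w_k)-\frac{r_k^2-\|e_k\|^2}{2L}.$$
By induction, $\mathbb Er_k^2$ and $\mathbb E\nu_k$ are finite. Let $U_n=\sum_{k\le n}\mathbb Er_k^2$ and $V_n=\sum_{k\le n}\mathbb E\nu_k$. Summing the inequalities above yields
$$U_n\le2L\Delta+V_n,\qquad V_n\le\nu_1+\tfrac58V_n+\tfrac18U_n .$$
Eliminating $V_n$ and letting $n\to\infty$, we get
$$U:=\sum_k\mathbb Er_k^2\le3L\Delta+4\nu_1.\tag{5}$$

Round $k$ contributes
$$m_k\psi(r_k)\le(1+G^2/\nu_k)\psi(r_k)\le r_k^2+r_k^4/\nu_k$$
to the sum in (3). The term $r_k^4/\nu_k$ is the cost of using a large batch where the gradient is large. We bound it in two cases.

- If $\|\bar g_k\|\ge r_k/2$, then $r_{k+1}^2\le9\|\bar g_k\|^2\le72\nu_{k+1}$.
- Otherwise $\|e_k\|>r_k/2$ and $r_{k+1}\le3r_k/2$, while $\nu_{k+1}\ge\nu_k/2$.

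In either case,
$$\frac{r_{k+1}^4}{\nu_{k+1}}\le72\,r_{k+1}^2+\frac{81}2\cdot\frac{r_k^2\|e_k\|^2}{\nu_k}.$$
Taking expectations gives $\sum_{k\ge2}\mathbb E[r_k^4/\nu_k]\le113U$. Hence the left side of (3) is at most $114U+r_1^4/\nu_1$.

If $\nu_1=L\Delta$, then $r_1^2\le2L\Delta$ bounds the last term by $4L\Delta$. If $\nu_1=G^2$, then $m_1=1$, so the first round costs at most $r_1^2$ and that term can be dropped. Now (5) gives (3).

Next put $H_j=\psi(\|\nabla f(x_{\tau_j})\|)$. By (3), $\mathbb E\sum_j2^jH_j\le M$. Moreover,
$$\sum_{t\ge2}\psi(\omega_t)\le\sum_{j\ge0}2^{j+1}\sum_{l\ge j}H_l\le4\sum_{l\ge0}2^lH_l .$$
This proves the envelope bound. Almost surely $\omega_t\to0$, so $\psi(\omega_t)=\omega_t^4/G^2$ for large $t$, and $\sum_t\omega_t^4<\infty$. A non-increasing summable sequence is $o(1/t)$, so $\omega_t=o(t^{-1/4})$.

Finally, let $u_t=\mathbb E\psi(\|\nabla f(x_t)\|)$. By (2), for any fixed $t_0$,
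$$\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\le M+G\sum_{t\le t_0}\sqrt{u_t}+G\Big(T\sum_{t>t_0}u_t\Big)^{1/2}.$$
Divide by $\sqrt T$, let $T\to\infty$, and then let $t_0\to\infty$. This proves (4). ∎

### 4.2 A Lower Bound at All Times

Theorem 1 gives the gradient norms a total budget of order $L\Delta$. We now show that a hard problem can spend this budget according to any prescribed non-increasing profile.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $T\in\mathbb N\cup\{\infty\}$ and $\delta\in(0,1)$. Let $(\epsilon_t)_{t\le T}$ be positive and non-increasing, with*
$$\epsilon_1^2\log(2/\delta)+\sum_{t\le T}\psi(\epsilon_t)\le cL\Delta.\tag{6}$$
*Then there is a distribution over problems satisfying all of Assumption 1 such that every algorithm obeys*
$$\Pr\big(\|\nabla f(x_t)\|\ge\epsilon_t\ \text{ for all }t\le T\big)\ge1-\delta .$$
*The problems are defined on a common space $\mathbb R^d$ if $T<\infty$, and on $\ell^2$ if $T=\infty$.*

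**Remark.** By averaging, each algorithm has one fixed problem on which the same bound holds. A constant profile recovers the $\Omega(L\Delta G^2/\epsilon^4)$ lower bound. It also shows that the order $L\Delta$ in (3) is optimal for every $G$. Some condition on $\epsilon_1$ is necessary, since (i) and (ii) imply $\|\nabla f\|^2\le2L\Delta$ everywhere.

**Proof.** Fix a smooth non-decreasing $h:\mathbb R\to[0,1]$ with $h=0$ on $(-\infty,1]$ and $h=1$ on $[2,\infty)$. Set $R=480\|h'\|_\infty$. The letter $C$ denotes absolute constants.

*Step 1: the chain.* Let $a_1\ge a_2\ge\dots>0$ have length $N\le\infty$, with $\sum_ia_i^2<\infty$. Split $x$ into blocks $x^{(i)}\in\mathbb R^{n_i}$. Let $Y_i,Z_i$ be the functions of Lemma 1 with phases $\theta^{(i)}$, evaluated at $x^{(i)}/a_i$. Define $A_0=1$ and
$$A_i=h(|Y_i|)+h(|Z_i|),\qquad \Lambda_i=a_i^2A_{i-1}\tanh Y_i,\qquad P_i=a_i^2\big(h(Y_i)-h(-Y_i)\big),$$
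$$F=\sum_i(\Lambda_i+P_i).$$
The link $\Lambda_{i+1}$ switches on when $|Y_i|$ becomes large. Through $Z_i$, it also switches on before $\nabla Y_i$ can become small.

The $i$-th summand involves only blocks $i-1$ and $i$, and has absolute value at most $3a_i^2$. By Lemma 1(a) and $a_i\le a_{i-1}$, its gradient has norm at most $Ca_i$ and its Hessian has norm at most $C$. Summands of equal parity involve disjoint blocks. Thus the series for $F$ and $\nabla F$ converge uniformly, and $\nabla F$ is $C$-Lipschitz.

We claim that
$$A_j(x)<1\quad\Longrightarrow\quad\|\nabla F(x)\|\ge a_j/60.\tag{7}$$
Let $i\le j$ be the first index with $A_i<1$. Then $A_{i-1}\ge1$ and $|Y_i|,|Z_i|<2$. Put $\lambda=(a_{i+1}/a_i)^2\tanh Y_{i+1}\in[-1,1]$, with $\lambda=0$ if $i=N$. Block $i$ of $\nabla F/a_i$ equals
$$\Big[A_{i-1}\operatorname{sech}^2Y_i+h'(|Y_i|)(1+\lambda\operatorname{sgn}Y_i)\Big]\nabla Y+\lambda\,h'(|Z_i|)\operatorname{sgn}(Z_i)\,\nabla Z,$$
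where $\nabla Y$ and $\nabla Z$ are the gradients in Lemma 1, taken at $x^{(i)}/a_i$.

The bracket is at least $\operatorname{sech}^22>1/15$, and $\|\nabla Y\|\ge1/2$ by Lemma 1(b). The last term has norm at most $8\|h'\|_\infty/R=1/60$. Hence $\|\nabla F\|\ge a_i/60\ge a_j/60$, proving (7).

*Step 2: masks.* Suppose the indices are partitioned into finite groups of consecutive integers, and write $\Gamma(i)$ for the group of $i$. Define
$$\beta_i=\Big(4a_i\sum_{j\in\Gamma(i)}a_j^{-1}\Big)^{-1}\le\tfrac14,\qquad \kappa_j=\big(1-h(4|Y_j|)\big)\big(1-h(4|Z_j|)\big),$$
$$\Theta_i=\prod_{j\in\Gamma(i),\,j\ge i}\kappa_j,\qquad \widetilde\Lambda_i=\Lambda_i\,\big(1-h(|Y_i|/\beta_i)\big)\,\Theta_i .$$
The function $y\mapsto\tanh(y)(1-h(|y|/\beta_i))$ is bounded by $2\beta_i$, and its derivative is bounded by $1+2\|h'\|_\infty$. Also,
$$\|\nabla\Theta_i\|\le C\sum_{j\in\Gamma(i)}a_j^{-1}\le\frac{C}{a_i\beta_i}.$$
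The product rule therefore gives $\|\nabla\widetilde\Lambda_i\|\le Ca_i$.

Fix an absolute constant $K\ge1$ such that
$$\nabla F\text{ is }K\text{-Lipschitz},\qquad\|\nabla\widetilde\Lambda_i\|\le Ka_i.\tag{8}$$
It does not depend on the scales, groups, dimensions or phases.

At each $x$, at most one index in each group has $\nabla\widetilde\Lambda_i(x)\ne0$. Indeed, for such an index $i$, we have $|Y_j|,|Z_j|\le1/2$ for all $j\ge i$ in its group. For every later $j$ in that group, $A_{j-1}$ then vanishes near $x$, and so does $\widetilde\Lambda_j$.

*Step 3: parameters.* For $k\ge0$, put
$$b_k=2^{-k}\epsilon_1,\qquad T_k=\#\{t\le T:\epsilon_t>b_k/2\},\qquad W_k=T_k\psi(b_k).$$
If $T<\infty$, keep only the levels $k$ with $b_k\ge\epsilon_T$. Each $T_k$ is positive and finite. By (2),
$$W:=\sum_kW_k\le\sum_{t\le T}\ \sum_{k:\,b_k<2\epsilon_t}\psi(b_k)\le22\sum_{t\le T}\psi(\epsilon_t).$$

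Let $m(k)\ge1$ be the integer satisfying
$$8^{-m(k)}W<\sum_{l\ge k}W_l\le8^{1-m(k)}W .$$
The function $m(k)$ is non-decreasing and takes each value finitely often. The levels with $m(k)=m$ have total weight at most $8^{1-m}W$. Hence
$$\sum_k4^{m(k)}W_k\le8W.\tag{9}$$

Set
$$q_k=\min\{1,\ 4^{m(k)}(60Kb_k)^2/G^2\},\qquad N_k=\lceil2q_kT_k+k+\log(4/\delta)\rceil .$$
Form the chain by listing the levels in order. Level $k$ consists of $N_k$ blocks, each with scale $a_i=60b_k$ and probability $p_i=q_k$. Group $m$ consists of the blocks in all levels with $m(k)=m$.

Since $q_kb_k^2\le C4^{m(k)}\psi(b_k)$, inequality (9) gives
$$\sum_ia_i^2=3600\sum_kN_kb_k^2\le C\Big(\epsilon_1^2\log(2/\delta)+\sum_{t\le T}\psi(\epsilon_t)\Big).\tag{10}$$
Finally, put
$$D_j=\sum_{i\le j}p_i^{-1},\qquad n_j=\big\lceil4j^2R^2D_j/(\delta\beta_j^2)\big\rceil,$$
and draw all phases independently and uniformly. If $T<\infty$, there are finitely many blocks.

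*Step 4: the stochastic problem.* Let $\xi$ be uniform on $(0,1]$ and let $\zeta_i=\mathbf 1\{\xi\le p_i\}/p_i$. Define
$$F(x;\xi)=F(x)+\sum_i(\zeta_i-1)\widetilde\Lambda_i(x).$$
For fixed $\xi$, we have $|\zeta_i-1|\le1/\xi$ and $|\widetilde\Lambda_i|\le2a_i^2$. At each $x$, the differentiated sum has at most one nonzero term per level, of norm at most $60Kb_k/\xi$. Both series converge uniformly, so $F(\cdot;\xi)$ is continuously differentiable.

Since $\mathbb E\zeta_i=1$ and $\mathbb E|\zeta_i-1|\le2$, Fubini's theorem shows that values and gradients are unbiased.

For $i$ in group $m$, (8) and the choice of $p_i$ give
$$\mathbb E\|(\zeta_i-1)\nabla\widetilde\Lambda_i\|^2\le(p_i^{-1}-1)K^2a_i^2\le4^{-m}G^2 .$$
Each group contributes at most one such term. By Minkowski's inequality, the total variance is at most $(\sum_{m\ge1}2^{-m}G)^2=G^2$.

Now set $f(x;\xi)=(K/L)F(Lx/K;\xi)$. This rescaling preserves gradient values and makes $f$ $L$-smooth. Also, $\sup f-\inf f\le6(K/L)\sum_ia_i^2$. By (6) and (10), this is at most $\Delta$ when $c$ is small enough. Thus Assumption 1 holds, and it suffices to prove the lower bound for $F$.

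*Step 5: what the algorithm can see.* Define a counter by $I_1=1$ and
$$I_{t+1}=I_t+\mathbf 1\{\xi_t\le p_{I_t}\},$$
stopping at $N+1$ if $N$ is finite. It depends only on the samples $\xi_t$.

Call block $j$ *quiet* at $x$ if $|Y_j|,|Z_j|<\beta_j$. Suppose all blocks $j\ge I$ are quiet at $x$. Then each of the following identities holds in a neighborhood of $x$:

- $P_j=0$ for $j\ge I$.
- $\Lambda_j=\widetilde\Lambda_j=0$ for $j>I$.
- $\widetilde\Lambda_I=\Lambda_I$.
- For $i<I$, $\widetilde\Lambda_i=\widetilde\Lambda_i^I$, where the superscript means that the factors $\kappa_j$ with $j\ge I$ are deleted.

By termwise differentiation, the value and gradient of $F(\cdot;\xi)$ at $x$ equal those of
$$F^I(\cdot;\xi)=\sum_{i<I}\big[\Lambda_i+P_i+(\zeta_i-1)\widetilde\Lambda_i^I\big]+\zeta_I\Lambda_I .$$
For $I=N+1$, omit the last term. This function involves no phases beyond $\theta^{(I)}$, and it involves $\theta^{(I)}$ only when $\xi\le p_I$.

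Run a second copy of the algorithm with the same seed and samples, but answer its $t$-th query $\tilde x_t$ using $F^{I_t}(\cdot;\xi_t)$. Condition on the seed and all samples. By induction, $\tilde x_t$ depends only on the phases $\theta^{(i)}$ with $i<I_t$. So for $j\ge I_t$, Lemma 1(c) shows that block $j$ fails to be quiet at $\tilde x_t$ with conditional probability at most $R^2/(n_j\beta_j^2)$.

The expected number of times $t$ with $I_t\le j$ is at most $D_j$. The probability of any such failure is therefore at most
$$\sum_j\frac{D_jR^2}{n_j\beta_j^2}\le\sum_j\frac{\delta}{4j^2}<\frac\delta2 .$$
Outside this event, the two runs coincide by induction on $t$. Block $I_t$ is then quiet at $x_t$, and (7) gives
$$\|\nabla F(x_t)\|\ge a_{I_t}/60\qquad\text{whenever }I_t\le N.\tag{11}$$

*Step 6: the counter is slow.* Let $X_k=\#\{t\le T_k:\xi_t\le q_k\}$. Then
$$\mathbb Ee^{X_k}=(1+(e-1)q_k)^{T_k}\le e^{2q_kT_k}.$$
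Markov's inequality gives $\Pr(X_k\ge N_k)\le\delta e^{-k}/4$. With probability at least $1-\delta/2$, we thus have $X_k<N_k$ for every $k$. On this event, the counter has not passed level $k$ by time $T_k$.

Given $t\le T$, choose $k$ with $b_k/2<\epsilon_t\le b_k$. Monotonicity gives $t\le T_k$. Therefore $I_t\le N$ and $a_{I_t}\ge60b_k\ge60\epsilon_t$. Together with (11), this proves the theorem. ∎

The two theorems give an exact test.

**Corollary 1.** *Fix $L,\Delta,G>0$, and let $(\epsilon_t)$ be positive and non-increasing.*

- *(a) Suppose $\sum_t\epsilon_t^4<\infty$. For every algorithm on $\ell^2$ and every $\delta\in(0,1)$, some problem satisfying Assumption 1 has $\|\nabla f(\hat x_t)\|\ge\epsilon_t$ for all large $t$, with probability at least $1-\delta$.*
- *(b) Suppose $\sum_t\epsilon_t^4=\infty$. On every problem covered by Theorem 1, Algorithm 1 almost surely has $\|\nabla f(\hat x_t)\|<\epsilon_t$ for infinitely many $t$.*

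**Proof.** For (a), let the algorithm also query $\hat x_t$ after its $t$-th original call and ignore the answer. Then $\hat x_t$ is query number $2t$. Apply Theorem 2 to the profile
$$\epsilon'_{2t-1}=\epsilon'_{2t}=\min\{\epsilon_t,\rho\}.$$
By dominated convergence, (6) holds for small $\rho>0$. For large $t$, we have $\epsilon'_{2t}=\epsilon_t$.

Part (b) follows from $\sum_t\omega_t^4<\infty$. ∎

### 4.3 Extrapolation with Fixed Coefficients

Algorithm 1 adapts to the gradient norms it observes. We now show that no prescribed extrapolation rule achieves (4) on all problems.

Put $\mu=L/26$. The *test problem* is the scalar quadratic $q(x)=\mu x^2/2$, with sample functions $q(x)+G\xi x$ and $\xi$ uniform on $\{-1,1\}$. For a fixed-coefficient method run on this problem, define
$$B_T=\frac1{G^2}\sum_{t=1}^T\mathbb E|q'(x_t)|^2,\qquad J_T=\lceil576B_T+\log(2T)\rceil .$$
The method starts at the minimizer, so $B_T$ measures only the noise that it lets through.

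**Theorem 3.** *Let $(a_i)_{i\le N}$, with $N\le\infty$, be positive and non-increasing, with $\sum_ia_i^2\le L\Delta/104$. There is an $L$-smooth $f$ on $\mathbb R^N$ (on $\ell^2$ if $N=\infty$), with $f(0)-\inf f\le\Delta$, such that every fixed-coefficient method run with exact gradients satisfies*
$$\min_{t\le T}\|\nabla f(x_t)\|\ge a_{J_T}\qquad\text{whenever }J_T\le N .$$

**Remark.** Taking $N=J_T$ equal scales gives the finite-dimensional bound
$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge\frac{L\Delta}{104\,\lceil576B_T+\log(2T)\rceil}.$$
SGD with constant step $\eta\le1/L$ has $B_T\le\eta\mu T$. Its noiseless guarantee is $2\Delta/(\eta T)\le L\Delta/(13B_T)$. So whenever its $B_T$ is at least $\log(2T)$, plain SGD attains this trade-off up to an absolute constant.

**Proof.** Let $\mathbf C=(c_{ts})$, which is strictly lower triangular, and put $Q=(I+\mu\mathbf C)^{-1}\mu\mathbf C$. Whenever the answers have the form $g_s=\mu x_s+u_s$, solving the recursion gives
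$$\mu x_t=-\sum_{s<t}Q_{ts}u_s.\tag{12}$$
This holds however the vectors $u_s$ are generated. On the test problem $u_s=G\xi_s$, so
$$B_T=\sum_{t\le T}\sigma_t,\qquad \sigma_t=\sum_{s<t}Q_{ts}^2 .$$

Define
$$S(v)=\int_{-\infty}^v(2-|y-1|)_+\,dy,\qquad \chi(v)=S(4v-1)/4 .$$
Then $0\le S\le4$, and both $S'$ and $\chi'$ take values in $[0,2]$. They are Lipschitz with constants $1$ and $4$, respectively. Also, $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $S'(v)\ge1+v$ for $v\le1$.

Write $v_0=1$ and $v_i=\mu x^{(i)}/a_i$, where $x^{(i)}$ is now the $i$-th coordinate. Set
$$f(x)=\frac\mu2\|x\|^2-\frac1\mu\sum_ia_i^2\,\chi(v_{i-1})S(v_i).$$
Then $\partial_if=a_i(v_i+z_i)$, where
$$z_i=-\chi(v_{i-1})S'(v_i)-(a_{i+1}/a_i)^2\chi'(v_i)S(v_{i+1}).$$
The second term is absent for $i=N$. The series for $f$ and its gradient converge uniformly, because $|z_i|\le10$ and $\sum_ia_i^2<\infty$.

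The function $a_iz_i$ is Lipschitz in $x^{(i-1)},x^{(i)},x^{(i+1)}$ with constants $4\mu$, $17\mu$ and $4\mu$. Hence $f$ is $26\mu$-smooth, and $26\mu=L$. Moreover, $f(0)\le0$ and $f\ge-(4/\mu)\sum_ia_i^2\ge-\Delta$.

Suppose $v_J<1$, and let $i\le J$ be the first index with $v_i<1$. Then $\chi(v_{i-1})=1$, so $z_i\le-S'(v_i)\le-1-v_i$. Thus $\partial_if\le-a_i$, which proves
$$v_J<1\quad\Longrightarrow\quad\|\nabla f(x)\|\ge a_J.\tag{13}$$

Take $J=J_T$ and define $|v|_*^2=\sum_{i=1}^J4^iv_i^2$. The bounds on $S$ and $\chi$ give $|z_i|\le4|v_{i-1}|+16|v_i|$. Consequently,
$$|z|_*\le8(1+|v|_*^2)^{1/2}+16|v|_*\le24(1+|v|_*^2)^{1/2}.$$

Let $v(t)$ and $z(t)$ be these vectors at $x_t$. By (12), $v_i(t)=-\sum_{s<t}Q_{ts}z_i(s)$ for $i\ge1$. Put $E_t=\sum_{s\le t}(1+|v(s)|_*^2)$. Cauchy–Schwarz gives $|v(t)|_*^2\le576\sigma_tE_{t-1}$, and hence
$$E_t\le1+(1+576\sigma_t)E_{t-1}.$$
By induction, $E_t\le t\,e^{576B_t}$. For $t\le T$, it follows that
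$$4^Jv_J(t)^2\le Te^{576B_T}<e^J .$$
So $v_J(t)<1$, and (13) completes the proof. ∎

**Corollary 2.** *For each horizon $T$, choose any fixed-coefficient method. At least one of the following holds.*

- *(a) On the test problem, $\liminf_{T\to\infty}\sqrt T\cdot\frac1T\sum_{t\le T}\mathbb E|q'(x_t)|^2>0$.*
- *(b) On one noiseless problem on $\ell^2$ satisfying (i) and (ii′), $\limsup_{T\to\infty}\sqrt T\,\min_{t\le T}\|\nabla f(x_t)\|^2=\infty$.*

*In particular, no such choice satisfies (4) on every problem covered by Theorem 1.*

**Proof.** If (a) fails, then $\liminf_TJ_T/\sqrt T=0$. Choose increasing horizons $T_j$ with $J_{T_j}\le4^{-j}\sqrt{T_j}$, and set
$$a_i^2=\frac{L\Delta}{104}\sum_{j\ge1}\frac{2^{-j}}{J_{T_j}}\,\mathbf 1\{i\le J_{T_j}\}.$$
These numbers are non-increasing and sum to $L\Delta/104$. They are positive because $J_T\to\infty$. On the function of Theorem 3,
$$\sqrt{T_j}\,\min_{t\le T_j}\|\nabla f(x_t)\|^2\ge2^jL\Delta/104 .$$
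This proves (b). ∎

Corollary 2 concerns query points, whereas stagewise SGDE reports stage averages. We treat these directly.

Stage $s$ works on $f(x)+\|x-x^{s-1}\|^2/(2\gamma)$ and starts from $x_0=z_0=x^{s-1}$. With $g_t$ the stochastic gradient of this function at $x_t$, it iterates
$$x_t=z_{t-1}-\eta_sg_{t-1},\qquad z_t=z_{t-1}-\eta_sg_t,$$
and returns $x^s=T_s^{-1}\sum_{t=1}^{T_s}x_t$. The parameters of Xu et al. satisfy $\gamma=1/(4L)$, $T_s\propto s$ and $\eta_sT_s=12\gamma$.

**Proposition 1.** *With these parameters, every stage with $\eta_s\le1/(10L)$ satisfies $\mathbb E|q'(x^s)|^2\ge G^2/(115^2\,T_s)$ on the test problem.*

**Remark.** The first $n$ stages use $T=\Theta(n^2)$ calls. Output weights $s^\alpha$ with $\alpha>0$ put at least half their mass on $s\ge n/2$. So the reported point of stagewise SGDE has mean squared gradient $\Omega(T^{-1/2})$ on this one quadratic.

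**Proof.** Let $\lambda=\mu+1/\gamma=105\mu$ and $a=\eta_s\lambda\le1/2$. Given $x^{s-1}$, the output is a constant plus $G\sum_{t=0}^{T_s-1}\alpha_t\xi_t$, with deterministic coefficients $\alpha_t$.

The sum $\sum_t\alpha_t$ is the output of a run that has $x^{s-1}=0$ and every noise term $G\xi_t$ replaced by $1$. In that run $g_t=\lambda x_t+1$. With $d_t=\lambda z_t+1$, we have
$$g_0=d_0=1,\qquad g_t=d_{t-1}-ag_{t-1},\qquad d_t=d_{t-1}-ag_t .$$
Here $g_1=1-a$, and $g_{t+1}=d_t-ag_t=d_{t-1}-2ag_t$ for $t\ge1$. Induction gives $0\le g_t\le d_{t-1}$ for all $t\ge1$.

Thus $d_{T_s}\ge0$, and the mean of $g_1,\dots,g_{T_s}$ is at most $1/(aT_s)\le1/12$. It follows that $|\sum_t\alpha_t|\ge11/(12\lambda)$. By Cauchy–Schwarz,
$$\mathbb E|\mu x^s|^2\ge\mu^2G^2\sum_t\alpha_t^2\ge\Big(\frac{11}{12\cdot105}\Big)^2\frac{G^2}{T_s}\ge\frac{G^2}{115^2\,T_s}.\qquad∎$$

## 5 Conclusions

For smooth problems with bounded variance and unrestricted dimension, fourth-power summability marks the limit of improvement on a fixed problem. A self-tuned batch size attains it. Every non-increasing profile with summable fourth powers is an eventual lower bound on $\ell^2$, even for objectives of bounded range. Fixed-coefficient extrapolation cannot attain it on all problems with finite initial gap, when performance is averaged over query points.

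Three questions remain open. The infinite-horizon lower bounds use $\ell^2$, and we do not know whether they hold in a fixed finite dimension. Algorithm 1 uses the variance bound $G$, and we do not know whether that is necessary. Finally, apart from Proposition 1, we have not treated fixed-coefficient methods with other output rules.
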